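\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Optimal Approximation Ratios for Nonsubmodular Maximization under Multiple Constraints with Bounded Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We maximize a monotone set function with diminishing return ratio at least $\kappa$ under upper bounds on monotone cost functions with extended curvature at most $1-\beta$. For any number of constraints on disjoint sets, we obtain the ratio $1-e^{-\kappa\min\{\beta,\ln 2\}}-\epsilon$ without violating a constraint. For every $\kappa$ and every $\beta\le\ln2$, this ratio is optimal in the value oracle model and, up to $\epsilon$, at least twice the guarantee of Ye, Liu, Chi and Gupta. In this range, many constraints are therefore no harder than one. We show that this statement fails if $\ln2$ is replaced by any larger constant. For a fixed number of overlapping constraints and an objective with curvature at most $\alpha$, we show that the optimal ratio is $\alpha(1-e^{-\kappa\beta})+(1-\alpha)\kappa\beta$ for all parameter values.
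\end{abstract}

\section{Introduction}
Let $S=S_1\cup\dots\cup S_n$ be a finite set, and let $f:2^S\to\mathbb R_{\ge0}$ and $h_i:2^{S_i}\to\mathbb R_{\ge0}$ be monotone nondecreasing. Given budgets $H_i\ge0$, our subject is the problem
\begin{equation}\tag{P1}\label{P}
\max_{A\subseteq S}f(A)\quad\text{s.t.}\quad h_i(A\cap S_i)\le H_i,\ \ \forall i\in[n].
\end{equation}
None of these functions needs to be submodular. Ye, Liu, Chi and Gupta \cite{ye} used \eqref{P} to model sensor scheduling and client selection. For disjoint sets $S_i$, their Theorem~1 gives a ratio of at most
\begin{equation}\label{old}
\tfrac12(1-\alpha)\,\kappa\,(1-e^{-\beta}),
\end{equation}
where $\alpha$ and $\kappa$ are the curvature and the diminishing return (DR) ratio of $f$, and $1-\beta$ is the largest extended curvature of a cost. For overlapping sets, their Theorem~2 gives a bound that depends on the run of a greedy algorithm.

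Optimal ratios are known for simpler constraints. For submodular $f$, the ratio is $1-1/e$ under one knapsack constraint \cite{svi} or a fixed number of them \cite{kst}, and it is $1-\alpha/e$ under a matroid \cite{svw} or one knapsack \cite{yos}. For nonsubmodular $f$, the ratio $1-e^{-\kappa}-\epsilon$ is attainable under a matroid \cite{lu,fu}. A single nonmodular cost is treated in, e.g., \cite{ib,st}. These results do not cover \eqref{P}, where the costs are known only through oracles and $n$ may be too large to guess the expensive elements of every constraint.

We make three contributions. First, for disjoint sets and arbitrary $n$, we raise \eqref{old} to $1-e^{-\kappa\min\{\beta,\ln2\}}-\epsilon$. Second, for overlapping sets and fixed $n$, we obtain $\rho_\alpha(\kappa\beta)-\epsilon$, where
\[
\rho_\alpha(a)\triangleq\alpha(1-e^{-a})+(1-\alpha)a .
\]
Third, we prove query lower bounds. They show that the second ratio is always optimal, that the first is the optimal function of $(\kappa,\beta)$ for $\beta\le\ln2$, and that the constant $\ln 2$ is sharp. We do not determine the optimal ratio for unbounded $n$ when $\beta>\ln2$.

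\textbf{Notation.} We write $[n]=\{1,\dots,n\}$, $N=|S|$, $(x)_+=\max\{x,0\}$ and $f(B\mid A)=f(A\cup B)-f(A)$, and we identify $v$ with $\{v\}$. An optimal solution is $A^\star$, and $\OPT=f(A^\star)$. Vector inequalities are componentwise.

\section{Preliminaries}
We use the parameters of \cite{ye}.
\begin{defn}
Let $\alpha\in[0,1]$ and $\kappa,\beta\in(0,1]$. The function $f$ has DR ratio at least $\kappa$ and curvature at most $\alpha$ if, respectively,
\[
f(v\mid A)\ge\kappa f(v\mid B)\quad\text{and}\quad f(v\mid B)\ge(1-\alpha)f(v\mid A)
\]
for all $A\subseteq B$ and $v\notin B$. The cost $h_i$ has extended curvature at most $1-\beta$ if $h_i(v\mid A)\ge\beta h_i(v\mid B)$ for all $A,B$ and $v\notin A\cup B$. If all these conditions hold, we call \eqref{P} an $(\alpha,\kappa,\beta)$-instance.
\end{defn}
The value $\alpha=1$ imposes no restriction, $\kappa=1$ means that $f$ is submodular, and $\beta=1$ means that the costs are modular. Adding elements one at a time gives, for $A\subseteq B$ and arbitrary $C,C'$,
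\begin{equation}\label{dr}
f(C\mid A)+\sum_{v\in C'}f(v\mid A\cup C)\ \ge\ \kappa f(C\cup C'\mid B).
\end{equation}

Algorithms receive the constants $\alpha,\kappa,\beta$ and value oracles for $f$ and the $h_i$. We treat real arithmetic, sampling from elementary distributions, and Euclidean projection onto an explicit polytope as exact polynomial-time operations.

\section{Approximation Algorithms}
\begin{assum}
We have $f(\emptyset)=h_i(\emptyset)=0$ and $0<h_i(v)\le H_i$ for all $i\in[n]$ and $v\in S_i$.
\end{assum}
This is the standing assumption of \cite{ye}, after infeasible singletons are deleted. With \eqref{dr}, it gives $f(S)\le N\,\OPT/\kappa$.

We partition $S$ into \emph{blocks}, so that each constraint concerns one block and each block has at most $d$ constraints. In Section~\ref{s:dis} the blocks are the sets $S_i$ and $d=1$. In Section~\ref{s:gen} there is one block and $d=n$. Fix a small constant $0<\zeta<\beta/10$ with $1/\zeta$ an integer.

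For $v\in S_i$ we maintain a \emph{weight} $w_v^i$, which always equals $h_i(v\mid A)$ for some $A\not\ni v$. Initially $w^i_v=h_i(v)$. For $v\notin S_i$ we set $w^i_v=0$. Let $w_v$ be the vector of weights over the constraints of the block of $v$, and let $w(X)=\sum_{v\in X}w_v$.

\begin{defn}
An \emph{anchor} is a feasible subset $L$ of a block with $|L|\le d/(\beta\zeta^5)$. Its \emph{residual} is the vector $r_L=(H_i-h_i(L\cap S_i))_i$ over the constraints of the block. Its \emph{light set} $T_L$ consists of the elements $v\notin L$ of the block with $w_v\le\zeta^4r_L$.
\end{defn}

A \emph{sampler} takes a point $\xi$ of a polytope $\mathcal P$ and returns a random set $Y$ and a random vector $g$. In each block, $Y$ is given as $L\cup X$ for an anchor $L$. Both of our results use Algorithm~\ref{outer}, with different samplers. Its step size and repetition counts are specified in Appendix~\ref{a:common}.

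\begin{algorithm}[h]
\caption{Outer loop}\label{outer}
\begin{enumerate}
\item Call each sampler repeatedly. After each call, move $\xi$ in the direction $g$ and project onto $\mathcal P$.
\item \emph{Trim} every sampled set: in each block where $w(X)\not\le(1-\zeta)r_L$, replace $X$ by $\emptyset$.
\item Repeat steps 1--2 independently, and let $A$ be the best trimmed set found.
\item If $A$ is feasible, return it. Otherwise, find a marginal cost $h_i(v\mid B)>w^i_v/(1-\zeta)$, make it the new $w^i_v$, and restart.
\end{enumerate}
\end{algorithm}

\subsection{An Algorithm for Disjoint Constraints}\label{s:dis}
\begin{assum}\label{dis}
The sets $S_1,\dots,S_n$ are nonempty and pairwise disjoint.
\end{assum}
Decreasing $\beta$ only weakens the hypothesis, so the algorithm first replaces $\beta$ by $\min\{\beta,\ln2\}$. Put
\[
c=\beta-\zeta,\qquad \eta=\frac1{e^\beta-1}\ge1,\qquad a=(1-4\zeta)\kappa c,\qquad \omega(t)=e^{a(t-1)}.
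\]
Fix a block. List its anchors as $L_1,\dots,L_K$, with residuals $r_1\le\dots\le r_K$ and light sets $T_1,\dots,T_K$, and put $r_0=0$. Let $\mathcal Q$ consist of the vectors $(p_k,y_{kv})_{k\in[K],v\in T_k}$ such that $p$ is a probability vector and
\begin{equation}\label{poly}
0\le y_{kv}\le p_k,\qquad \beta\sum_{v\in T_k}w_vy_{kv}\le(1-2\zeta)r_kp_k .
\end{equation}
The point $\xi^0$ with $p_k=1/K$ and $y_{kv}=1/(KN)$ lies in $\mathcal Q$. Let $\mathcal P$ be the product over all blocks of the sets $(1-\zeta)\mathcal Q+\zeta\xi^0\subseteq\mathcal Q$. For $\xi\in\mathcal P$ and $t\in[0,1]$, define
\begin{gather*}
\lambda_k=cp_k,\qquad x_{kv}=y_{kv}/p_k,\qquad \Lambda_j=\sum_{m\ge j}\lambda_m,\\
z_j(t)=\beta-(1-t)\Lambda_j,\qquad J_j(t)=\frac1{1-e^{-z_j(t)}},
\end{gather*}
with $\Lambda_{K+1}=0$. Then $z_j(t)\ge\zeta$, and $J_j(t)$ is nonincreasing in both $j$ and $t$.

We regard the interval $(r_{j-1},r_j]$ as \emph{layer} $j$ of the budget. Its share in the residual $r_m$ is
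\[
\pi_{mj}=\frac{r_j-r_{j-1}}{r_m}\ \text{ if } j\le m\text{ and }r_j\ge\zeta r_m>0,\qquad \pi_{mj}=0\ \text{ otherwise}.
\]
If $r_m>0$, then $1-\zeta\le\sum_j\pi_{mj}\le1$. If $r_m=0$, then $T_m=\emptyset$.

\begin{algorithm}[h]
\caption{Layered sampler for one block}\label{layer}
\begin{enumerate}
\item \emph{Layers.} For each $m\in[K]$, independently draw a Poisson process of points $(t,u)\in[0,1]\times[0,J_1(0)]$ with intensity $\lambda_m$. These points have \emph{type} $m$. Such a point \emph{hits} layer $j$ if $j\le m$ and $u\le J_j(t)$. A layer is \emph{open} from the first time it is hit. The open layers at time $t$ form an initial segment $\{1,\dots,\ell(t)\}$.
\item \emph{Bursts.} When a point of type $m$ opens layers at time $t$, freeze $t$ and run an auxiliary clock $s\in[0,1]$. On this clock, each newly opened layer $j$ inserts each $v\in T_m$ at rate $z_j(t)\pi_{mj}x_{mv}$.
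\item \emph{Drift.} For every $m\ge j$, each open layer $j$ inserts each $v\in T_m$ at rate $\lambda_m\pi_{mj}x_{mv}$ in the time $t$.
\item \emph{Anchor.} If $k=\ell(1)\ge1$, let $\tau$ and $m$ be the time and type of the point that opened layer $k$, and set
\[
\sigma=\begin{cases}\eta\,(e^{\lambda_k(1-\tau)}-1),&m>k,\\ \eta\,(e^{z_{k+1}(\tau)}-1),&m=k.\end{cases}
\]
Choose at most one of the following two actions.
\begin{itemize}
\item \emph{Late:} with probability $\lambda_k(1-\tau)/\sigma$, insert $L_k$ at a uniform time in $(\tau,1)$.
\item \emph{Early:} if $m=k$, with probability $1/(\sigma J_k(\tau))$, insert $L_k$ at time $\tau$, just before the burst.
\end{itemize}
If no anchor is inserted, the anchor of the block is $\emptyset$.
\end{enumerate}
\end{algorithm}

Given step~1, the insertions in steps~2 and~3 are independent Poisson processes, and step~4 is independent of them. Inserting an element that is already present has no effect. All blocks run Algorithm~\ref{layer} independently on a common time axis. Let $Y_t$ be the set inserted by time $t$ in all blocks, and let $Y=Y_1$.

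It remains to define $g$. An insertion at time $t$ earns $\omega(t)$ times the increase that it causes in $f$. We credit this amount to coordinates of $\xi$ as follows.
\begin{itemize}
\item An insertion of $L_k$ is credited to $p_k$.
\item A drift insertion of $v$ with index $m$ is credited to $y_{mv}$.
\item For a burst of type $m$, let $b=\sum_j z_j(t)\pi_{mj}$, summed over the newly opened layers. If $v$ is inserted at clock value $s$, the fraction $e^{b(s-1)}$ goes to $y_{mv}$ and the rest goes to $p_m$.
\end{itemize}
Each coordinate of $g$ is the total credit of that coordinate divided by its value in $\xi$.

\begin{thm}\label{t1}
Fix $\kappa,\beta\in(0,1]$ and $\epsilon>0$, and take $\zeta$ sufficiently small. On every $(1,\kappa,\beta)$-instance satisfying Assumption~\ref{dis}, Algorithms~\ref{outer} and~\ref{layer} return a feasible set $A$ with
\[
\E f(A)\ge\big(1-e^{-\kappa\min\{\beta,\ln2\}}-\epsilon\big)\OPT .
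\]
The expected running time is bounded by a polynomial in $N$ that does not depend on $n$.
\end{thm}

The proof is in Appendix~\ref{a:dis}, and its idea is as follows. Each block holds a distribution over anchors, and different anchors leave different amounts of room for light elements. Open layers make progress through drift. Closed layers make the same expected progress through bursts, because the factor $J_j$ offsets the diminishing returns within a burst. A burst and the subsequent drift together fill a layer in expectation. Finally, step~4 inserts each $L_k$ at the constant rate $\lambda_k$, using only runs that leave room for it. The condition $\beta\le\ln2$ ensures that there are enough such runs.

\subsection{An Algorithm for the General Case}\label{s:gen}
Now let $n$ be fixed, and drop Assumption~\ref{dis}. We use one sampler for each anchor $L$, with polytope
\[
\mathcal P=\Big\{x\in[0,1]^{T_L}:\ \beta\sum_v w_vx_v\le(1-2\zeta)r_L\Big\}.
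\]
Here $a=(1-2\zeta)\kappa\beta$ and $\omega(t)=e^{a(t-1)}$. Put $f_L=f(\cdot\mid L)$ and $\mu(A)=(1-\alpha)\sum_{v\in A}f_L(v)$. The sampler draws independent uniform $\theta_v\in[0,1]$ and sets $X_t=\{v\in T_L:\theta_v<\beta tx_v\}$. It returns $Y=L\cup X_1$ and
\begin{equation}\label{ggen}
g_v=\beta\int_0^1\big[\omega(t)f_L(v\mid X_t\setminus v)+(1-\omega(t))\mu(v)\big]dt .
\end{equation}
The integral can be evaluated because $X_t$ takes at most $N+1$ values.

\begin{thm}\label{t2}
Fix $n,\alpha,\kappa,\beta$ and $\epsilon>0$, and take $\zeta$ sufficiently small. On every $(\alpha,\kappa,\beta)$-instance with $n$ constraints, Algorithm~\ref{outer} with these samplers runs in expected polynomial time and returns a feasible set $A$ with
\[
\E f(A)\ge\big(\rho_\alpha(\kappa\beta)-\epsilon\big)\OPT .
\]
\end{thm}
The proof is in Appendix~\ref{a:gen}.

\subsection{Optimality of the Guarantees}
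The next result, proved in Appendix~\ref{a:hard}, needs no complexity assumption.
\begin{thm}\label{t3}
Consider randomized algorithms that return feasible sets and make polynomially many oracle queries in expectation.
\begin{enumerate}
\item[(a)] For all $\alpha,\kappa,\beta$ and $\delta>0$, no such algorithm has ratio $\rho_\alpha(\kappa\beta)+\delta$ on all $(\alpha,\kappa,\beta)$-instances with $n=1$.
\item[(b)] For every $\beta\in(\ln2,1]$ there is $\delta>0$ such that no such algorithm has ratio $1-e^{-\beta}-\delta$ on all $(1,1,\beta)$-instances satisfying Assumption~\ref{dis}.
\end{enumerate}
\end{thm}
Part (a) matches Theorem~\ref{t2}. With $\alpha=1$, it also matches Theorem~\ref{t1} for $\beta\le\ln2$. By part (b), Theorem~\ref{t1} is false with any larger constant in place of $\ln2$.

\subsection{Comparisons to Existing Results}
We ignore $\epsilon$ in this section. First, concavity gives $1-e^{-\kappa t}\ge\kappa(1-e^{-t})$. Hence Theorem~\ref{t1} improves \eqref{old} by a factor of at least $2/(1-\alpha)$ for $\beta\le\ln2$, and at least $1.58/(1-\alpha)$ for all $\beta$. It stays positive at $\alpha=1$, where \eqref{old} vanishes. The algorithms of \cite{ye} are deterministic and far faster than ours, and they need no parameter bounds.

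Second, for submodular $f$, the standard approach to many blocks is continuous greedy with an approximate solver for one block, as in \cite{ccpv}. A solver with ratio $\rho$ leads to the guarantee $1-e^{-\rho}$. Theorem~\ref{t3}(a) forces $\rho\le1-e^{-\beta}<\min\{\beta,\ln2\}$, so Theorem~\ref{t1} exceeds this guarantee for every $\beta$. At $\kappa=1$ and $\beta=\ln2$, the bound \eqref{old} is at most $0.25$, this approach guarantees at most $0.394$, and Theorem~\ref{t1} gives the optimal $0.5$. The multiple knapsack result of \cite{fair} concerns a different problem, in which an element may use any budget.

Third, Theorem~\ref{t2} contains the ratios of \cite{kst,yos}. The guarantees of \cite{bian} and \cite[Theorem~2]{ye} use the submodularity ratio, which can exceed $\kappa$, so they are not comparable with ours on every instance. The latter gives no positive worst-case ratio, even for modular functions. With budget $1$ and two elements of (value, cost) equal to $(2\delta,\delta)$ and $(1,1)$, its greedy algorithm obtains $2\delta$.

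The new ingredient is Algorithm~\ref{layer} with its credit rule. The tools around it are adapted from earlier work. Anchors are a form of partial enumeration \cite{svi,kst}. The weights $\omega$ come from non-oblivious local search \cite{fw}, and their use with online linear optimization follows, e.g., \cite{pa}. Poisson clocks are used for matroids in \cite{gkss,fu}. Trimming is analyzed by a correlation inequality as in \cite{bkns}, and splitting off a modular part is due to \cite{svw}. Our lower bounds use hidden sets \cite{nw,sf} and Vondr\'ak's smoothing method \cite{von}.

\section{Specific Application Settings}
In the sensor scheduling problem of \cite[Section~4.1]{ye}, $S_i$ holds the sensors available at time step $i$, and $h_i$ is their communication latency. Assumption~\ref{dis} holds, so any valid bounds $\kappa,\beta$ can be substituted in Theorem~\ref{t1}. The horizon then affects the ratio only through these bounds.

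The client selection problem of \cite[Section~4.2]{ye} has one latency constraint, so Theorem~\ref{t2} applies. Its ratio is unchanged if we add a fixed number of energy or monetary budgets, because modular costs have extended curvature $0$. Our lower bounds concern general oracles and need not hold for these particular functions.

\section{Conclusion}
We determined the optimal ratio for \eqref{P} in terms of $(\kappa,\beta)$ for any number of disjoint constraints with $\beta\le\ln2$, and in terms of $(\alpha,\kappa,\beta)$ for a fixed number of arbitrary constraints. For an unbounded number of disjoint constraints, our bounds leave a gap when $\beta>\ln2$, and Theorem~\ref{t1} does not exploit curvature $\alpha<1$.

\appendix
\section{Analysis of Algorithm~\ref{outer}}\label{a:common}
\begin{lem}\label{struct}
For every choice of weights there is a set $O$ with $f(O)\ge(1-\zeta/\kappa)\OPT$ whose part in each block is $L\cup O'$, where $L$ is an anchor, $O'\subseteq T_L$ and $\beta w(O')\le r_L$.
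\end{lem}
\begin{proof}
Let $A$ be the part of $A^\star$ in one block. Every marginal cost of $v$ is at least $\beta$ times its weight. Therefore $\beta w(A\setminus L)\le r_L$ for every anchor $L\subseteq A$.

Start from $L^0=\emptyset$. For $j\in[1/\zeta]$, obtain $L^j$ from $L^{j-1}$ by adding all elements of $A\setminus L^{j-1}$ that lie outside $T_{L^{j-1}}$. By the preceding inequality, each step adds at most $d/(\beta\zeta^4)$ elements. Thus every $L^j$ is an anchor.

Let $G_j$ be the union of the sets $L^j\setminus L^{j-1}$ over all blocks. By \eqref{dr},
\[
\kappa\sum_jf(G_j\mid A^\star\setminus G_j)\le\sum_jf(G_j\mid G_1\cup\dots\cup G_{j-1})\le\OPT .
\]
Hence $O=A^\star\setminus G_j$ has the required value for some $j$. In each block, take $L=L^{j-1}$ and $O'=A\setminus L^j$.
\end{proof}

Call the output $Y$ of a sampler \emph{balanced} if the following hold after conditioning on some of its random choices. The anchors are fixed, and the events $v\in X$ are independent over all elements of all blocks. Moreover, in each block $\E w(X)\le(1-2\zeta)r_L$, and $w_v\le\zeta^3r_L$ for every $v$ that can occur in $X$.

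\begin{lem}\label{trim}
If $Y$ is balanced and $Y'$ is its trimmed version, then $\E f(Y')\ge(1-2d\zeta/\kappa)\E f(Y)$.
\end{lem}
\begin{proof}
Work under the conditioning, and order $S$ arbitrarily. Let $Y_{<v}$ consist of all anchors and all elements of $Y$ that precede $v$. Put $\bar f(v\mid A)=\max_{B\supseteq A}f(v\mid B)$. This is nonincreasing in $A$ and at most $f(v\mid A)/\kappa$.

Let $E_v$ be the event that $w(X\setminus v)\not\le(1-\zeta-\zeta^3)r_L$ in the block of $v$. If $v$ is removed by trimming, then $v\in X$ and $E_v$ occurs. Restoring the removed elements in order gives
\[
f(Y)-f(Y')\le\sum_v\one[v\in X]\,\one[E_v]\,\bar f(v\mid Y_{<v}).
\]
A coordinate of $w(X\setminus v)$ with residual $r$ has variance at most $\zeta^3r^2$, and it vanishes if $r=0$. Chebyshev's inequality gives $\Pr[E_v]\le d\zeta^3/(\zeta-\zeta^3)^2\le2d\zeta$.

Harris's inequality \cite{har} states that an increasing and a decreasing function of independent variables have nonpositive covariance. It applies to the last two factors, which are jointly independent of the first. The expected loss is therefore at most
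\[
2d\zeta\,\E\sum_v\one[v\in X]\bar f(v\mid Y_{<v})\le(2d\zeta/\kappa)\,\E f(Y).\qedhere
\]
\end{proof}

\begin{lem}\label{red}
Suppose that, for every choice of weights, there are polynomially many samplers, each with balanced output and expected polynomial running time. Suppose that $\mathcal P\subseteq[0,1]^q$ and $\|g\|\le Gf(S)$ for known, polynomially bounded $q$ and $G$. Let $\rho\in[0,1]$, and let $O$ be as in Lemma~\ref{struct}. Suppose that one sampler has a point $\xi^\star\in\mathcal P$ with
\begin{equation}\label{goal}
\E f(Y)+\E\langle g,\xi^\star-\xi\rangle\ge\rho f(O)\qquad\text{for all }\xi\in\mathcal P.
\end{equation}
Then Algorithm~\ref{outer} returns, in expected polynomial time, a feasible set of expected value at least $(\rho-6d\zeta/\kappa)\OPT$.
\end{lem}
\begin{proof}
If a trimmed set violates constraint $i$, the increase in $h_i$ from $L$ to $L\cup X$ exceeds $w^i(X)/(1-\zeta)$. Adding the elements of $X$ one at a time then reveals the marginal cost required in step~4. Each $w^i_v$ starts at $h_i(v)$ and never exceeds $h_i(v)/\beta$. So there are at most $M=1+dN\zeta^{-1}\ln(1/\beta)$ rounds, and the output is feasible.

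For the value, we may assume $\OPT>0$ and $\rho>6d\zeta/\kappa$. Consider $T$ steps of projected gradient ascent with step size $\sqrt{q/T}/(Gf(S))$. For every sequence of vectors of norm at most $Gf(S)$, the standard regret bound \cite{zin} is
\[
\sum_{s=1}^T\langle g^s,\xi^\star-\xi^s\rangle\le Gf(S)\sqrt{qT}.
\]
For $T=\lceil q(GN/(\kappa\zeta))^2\rceil$, this is at most $\zeta T\,\OPT$. By \eqref{goal} and Lemmas~\ref{struct} and~\ref{trim}, the trimmed set of a uniformly random step has expected value at least $V=(\rho-4d\zeta/\kappa)\OPT$.

All values are at most $N\,\OPT/\kappa$, so this set has value at least $V-\zeta\OPT$ with probability at least $\zeta\kappa/N$. Use $\lceil N(\zeta\kappa)^{-1}\ln(M/\zeta)\rceil$ repetitions in step~3. Given the past, a round then misses this value with probability at most $\zeta/M$. With probability at least $1-\zeta$, every round reaches it, including the last.
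\end{proof}

\section{Proof of Theorem~\ref{t1}}\label{a:dis}
Recall that now $\beta\le\ln2$. In the next three lemmas we fix a block. Let $X_t$ be the set inserted there by bursts and drift up to time $t$, and let $X^k_t\subseteq X_t$ be the set inserted by layers $1,\dots,k$. Let $Z_t$ be the part of $Y_t$ in the other blocks. It is independent of all random choices in this block. Let $\mathcal H_k$ record which of the layers $1,\dots,k$ open, together with the time and type of the point that opens each.

\begin{lem}\label{valid}
Suppose that layer $k$ is opened at time $\tau$ by a point of type $m$. Then $\Pr[\ell(1)=k\mid\mathcal H_k]$ equals the number $\sigma$ in Algorithm~\ref{layer}. Moreover, the probabilities in step~4 sum to at most $1$, and $Y$ is balanced.
\end{lem}
\begin{proof}
Layer $j$ is hit at rate $\Lambda_jJ_j(t)=\frac{d}{dt}\ln(e^{z_j(t)}-1)$. The points after the stopping time $\tau$ form a fresh Poisson process. Hence none of them hits layer $k+1$ with probability $\eta(e^{z_{k+1}(\tau)}-1)$. For $k=K$ this expression equals $1$, as it should.

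No point before $\tau$ hits layer $k+1$, since it would also hit layer $k$. If $m=k$, the point at $\tau$ does not hit layer $k+1$ either, which gives the claim. If $m>k$, its height $u$ is uniform on $[0,J_k(\tau)]$ given $\mathcal H_k$, because all these heights hit all of the layers $1,\dots,k$. With all functions evaluated at $\tau$, the probability is then
\[
\Big(1-\frac{J_{k+1}}{J_k}\Big)\eta(e^{z_{k+1}}-1)=\eta(e^{z_{k+1}-z_k}-1)=\eta(e^{\lambda_k(1-\tau)}-1).
\]

Next, we use $\eta\ge1$. For $m>k$ it gives $\sigma\ge\lambda_k(1-\tau)$. For $m=k$ it gives
\[
\sigma\ge z_{k+1}(\tau)=\lambda_k(1-\tau)+z_k(\tau)\ge\lambda_k(1-\tau)+1/J_k(\tau).
\]
Thus step~4 is well defined.

Finally, condition on steps~1 and~4 in all blocks. The events $v\in X_1$ are then independent. By \eqref{poly},
\[
\pi_{mj}\sum_vw_vx_{mv}\le(1-2\zeta)(r_j-r_{j-1})/\beta\qquad\text{for all }m.
\]
If layer $j$ opens at time $t$, its burst and drift insert expected weight at most $z_j(t)+(1-t)\Lambda_j=\beta$ times this bound. With $k=\ell(1)$, summing over $j\le k$ gives $\E w(X_1)\le(1-2\zeta)r_k$. An element is inserted with index $m$ only if $r_k\ge\zeta r_m$, so its weight is at most $\zeta^4r_m\le\zeta^3r_k$. The anchor is $L_k$ or $\emptyset$, and its residual is at least $r_k$ in both cases.
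\end{proof}

Fix $k\in[K]$, $O'\subseteq T_k$ and $P\subseteq S$, and put
\[
\Delta_1(t)=f(L_k\mid Y_t\cup P),\qquad\Delta_2(t)=f(O'\mid Y_t\cup P\cup L_k).
\]
Write $g_{p_k}+\sum_{v\in O'}g_{y_{kv}}=\Gamma_1+\Gamma_2$, where $\Gamma_1$ comes from insertions of $L_k$ and $\Gamma_2$ comes from bursts and drift.

\begin{lem}\label{anchor}
$\E\Gamma_1\ge\kappa c\int_0^1\omega(t)\,\E\Delta_1(t)\,dt$.
\end{lem}
\begin{proof}
The anchor $L_k$ is inserted only when $\ell(1)=k$, and then $X_t=X^k_t$ for all $t$. The law of the process $X^k$ given step~1 depends only on $\mathcal H_k$. When we condition on $\mathcal H_k$, Lemma~\ref{valid} therefore cancels the factor $1/\sigma$ in step~4.

Since $\tau\le t$ is equivalent to $\ell(t)\ge k$, the expected credit of late insertions is
\[
\lambda_k\int_0^1\omega(t)\,\E\big[\one[\ell(t)\ge k]\,f(L_k\mid Z_t\cup X_t^k)\big]dt .
\]
The expected credit of early insertions is
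\begin{multline*}
\E\Big[\one[\text{a point of type $k$ opens layer }k]\,\frac{\omega(\tau)}{J_k(\tau)}\,f(L_k\mid Z_\tau\cup X^k_{\tau-})\Big]\\
=\lambda_k\int_0^1\omega(t)\,\E\big[\one[\ell(t)<k]\,f(L_k\mid Z_t\cup X_t^k)\big]dt ,
\end{multline*}
because points of type $k$ hit layer $k$ at rate $\lambda_kJ_k(t)$. Add the two expressions and divide by $p_k=\lambda_k/c$. As $Z_t\cup X^k_t\subseteq Y_t\cup P$, the claim follows from \eqref{dr}.
\end{proof}

\begin{lem}\label{light}
$\E\Gamma_2\ge(1-\zeta)\kappa c\int_0^1\omega(t)\,\E\Delta_2(t)\,dt$.
\end{lem}
\begin{proof}
If $r_k=0$, then $O'=\emptyset$ and the claim is trivial. Let $r_k>0$.

\emph{Drift.} Condition on steps~1 and~4, which fixes the drift rates. Since $\lambda_kx_{kv}/y_{kv}=c$, the expected contribution of drift is
\begin{equation}\label{drift}
c\int_0^1\omega\,\E\Big[\sum_{j\le\ell(t)}\pi_{kj}\sum_{v\in O'}f(v\mid Y_t)\Big]dt\ \ge\ \kappa c\int_0^1\omega\,\E\Big[\sum_{j\le\ell(t)}\pi_{kj}\,\Delta_2(t)\Big]dt ,
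\end{equation}
where we used \eqref{dr}.

\emph{One burst.} An anchor is inserted either after the last burst of the block or just before it. In the second case, its index is the type of that burst. So a burst of type $k$ at time $t$ starts from a set
\[
B\in\{Z_t\cup X_{t-},\ Z_t\cup X_{t-}\cup L_k\}.
\]
Let $U(t)$ be the minimum of $f(C\mid B)+\sum_{v\in O'}f(v\mid B\cup C)$ over these two sets $B$ and all $C\subseteq S$. By \eqref{dr}, $U(t)\ge\kappa\Delta_2(t)$. The quantity $U(t)$ is a function of $Z_t\cup X_{t-}$ alone. In particular, it does not involve step~4, which depends on future points.

Condition on steps~1 and~4, on the other blocks, and on all insertions before this burst. Let $C_s$ be the set inserted by the burst up to clock value $s$, and let $\varphi(s)=\E f(C_s\mid B)$. Omitting the factor $\omega(t)$, the expected credit to $p_k$ is
\[
\int_0^1(1-e^{b(s-1)})\,d\varphi(s)=\int_0^1be^{b(s-1)}\varphi(s)\,ds .
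\]
The element $v$ is inserted at total rate $bx_{kv}$, so the expected credit to $y_{kv}$ is
\[
x_{kv}\int_0^1be^{b(s-1)}\,\E f(v\mid B\cup C_s)\,ds .
\]
Divide these credits by $p_k$ and by $y_{kv}=p_kx_{kv}$, respectively, and add them over $v\in O'$. The burst contributes at least $\omega(t)(1-e^{-b})U(t)/p_k$ in conditional expectation.

\emph{All bursts.} A point $(t,u)$ of type $k$ has
\[
b=\sum_{j>\ell(t-)}\pi_{kj}z_j(t)\one[u\le J_j(t)].
\]
The function $1-e^{-z}$ is concave and vanishes at $0$, and $\sum_j\pi_{kj}\le1$. Therefore
\[
\int_0^{J_1(0)}(1-e^{-b})\,du\ge\sum_{j>\ell(t-)}\pi_{kj}(1-e^{-z_j(t)})J_j(t)=\sum_{j>\ell(t-)}\pi_{kj}.
\]
Given the other blocks, $U(t)$ and $\ell(t-)$ are determined by steps~1--3 before time $t$. We may thus replace the sum over points of type $k$ by the integral against their intensity $\lambda_k\,dt\,du$. The expected contribution of all bursts is at least
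\begin{equation}\label{burst}
c\int_0^1\omega\,\E\Big[\sum_{j>\ell(t)}\pi_{kj}\,U(t)\Big]dt\ \ge\ \kappa c\int_0^1\omega\,\E\Big[\sum_{j>\ell(t)}\pi_{kj}\,\Delta_2(t)\Big]dt .
\end{equation}
Adding \eqref{drift} and \eqref{burst}, and using $\sum_j\pi_{kj}\ge1-\zeta$, proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}]
Take $O$ from Lemma~\ref{struct}. In block $i$ it has the form $L_k\cup O'$. Let $\xi'$ have $p_k=1$, $y_{kv}=1-2\zeta$ for $v\in O'$, and all other coordinates zero. Then $\xi'\in\mathcal Q$. Let $\xi^\star$ equal $(1-\zeta)\xi'+\zeta\xi^0$ in this block.

Apply Lemmas~\ref{anchor} and~\ref{light} with $P=O\cap(S_1\cup\dots\cup S_{i-1})$. The sum of $\Delta_1(t)+\Delta_2(t)$ over the blocks telescopes to $f(O\mid Y_t)$. Since $g\ge0$ and $(1-\zeta)^2(1-2\zeta)\ge1-4\zeta$,
\[
\E\langle g,\xi^\star\rangle\ge a\int_0^1\omega\,\E f(O\mid Y_t)\,dt\ge(1-e^{-a})f(O)-a\int_0^1\omega\,\E f(Y_t)\,dt .
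\]
On the other hand, $\langle g,\xi\rangle$ is the total credit, so
\[
\langle g,\xi\rangle=\int_0^1\omega\,df(Y_t)=f(Y)-a\int_0^1\omega f(Y_t)\,dt .
\]
These two relations give \eqref{goal} with $\rho=1-e^{-a}$.

The total credit is at most $f(S)$, and every coordinate of $\xi$ in a block is at least $\zeta/(KN)$. Also $K\le(N+1)^{1/(\beta\zeta^5)}$. A block has $O(1/\zeta)$ points and $O(KN)$ insertions in expectation. With Lemma~\ref{valid}, this verifies the hypotheses of Lemma~\ref{red}. Since $a\to\kappa\beta$ as $\zeta\to0$, the theorem follows.
\end{proof}

\section{Proof of Theorem~\ref{t2}}\label{a:gen}
Each sampler is balanced, and $0\le g_v\le f(S)$. Take $O=L\cup O'$ from Lemma~\ref{struct}, and consider the sampler for this $L$. By the curvature bound, $\tilde f=f_L-\mu$ is monotone on subsets of $T_L$. Independence of the $\theta_v$ gives
\[
\frac d{dt}\E\tilde f(X_t)=\beta\sum_vx_v\,\E\tilde f(v\mid X_t\setminus v).
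\]
Hence \eqref{ggen} and integration by parts yield
\begin{equation}\label{own}
\E\langle g,x\rangle=\int_0^1\omega\,d\,\E\tilde f(X_t)+\E\mu(X_1)=\E f_L(X_1)-a\int_0^1\omega\,\E\tilde f(X_t)\,dt .
\end{equation}
For any $X\subseteq T_L$, use \eqref{dr} on $O'\setminus X$ and the curvature bound on $O'\cap X$. This gives
\begin{align*}
\sum_{v\in O'}f_L(v\mid X\setminus v)&\ge\kappa f_L(O'\mid X)+\mu(O'\cap X)\\
&\ge\kappa\big(\tilde f(O'\mid X)+\mu(O')\big)\ge\kappa\big(f_L(O')-\tilde f(X)\big).
\end{align*}
Also $\mu(O')\ge(1-\alpha)\kappa f_L(O')$ by \eqref{dr}. The point $x^\star=(1-2\zeta)\one_{O'}$ lies in $\mathcal P$. Using $a\int_0^1\omega\,dt=1-e^{-a}$, we obtain
\[
\langle g,x^\star\rangle\ge\big[1-e^{-a}+(1-\alpha)(a-1+e^{-a})\big]f_L(O')-a\int_0^1\omega\,\tilde f(X_t)\,dt .
\]
The bracket equals $\rho_\alpha(a)\le1$. Take expectations, subtract \eqref{own}, and add $f(L)\ge\rho_\alpha(a)f(L)$. This gives \eqref{goal} with $\rho=\rho_\alpha(a)$, and Lemma~\ref{red} completes the proof.\qed

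\section{Proof of Theorem~\ref{t3}}\label{a:hard}
Fix a small rational $\varepsilon>0$. We construct random instances of size polynomial in an integer $k\to\infty$, with $\varepsilon k$ integral and $f$ bounded by a constant. We also give deterministic \emph{baseline} oracles. On each fixed set, the true and baseline oracles will agree with probability $1-e^{-\Omega(k)}$.

This suffices by the usual argument. Stop the algorithm after $k$ times its expected query bound, which affects it with probability at most $1/k$. Fix its random choices and run it on the baseline. With probability $1-o(1)$, the true oracles agree with the baseline on all its queries and on its output. Its expected value is thus at most $o(1)$ plus the largest baseline value of a baseline-feasible set.

We use Hoeffding's bound \cite{hoe}: the mean of $k$ numbers drawn without replacement from a population in $[0,1]$ exceeds its expectation by $t$ with probability at most $e^{-2kt^2}$. The same bound holds for the lower tail.

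\subsection{Proof of part (a)}
Choose integers $C\ge2$ with $e^{-\kappa C}\le\varepsilon$ and $D\ge2(C+1)/\varepsilon$. Let $|S|=Dk$, and let $R$ be a uniformly random $k$-subset of $S$. For a set $A$, write $x=|A\cap R|/k$, $y=|A\setminus R|/k$ and $s=x+y$. Let $\phi(x)=e^{-\kappa x}$ on $[0,\varepsilon]$ and $\phi(x)=e^{-\kappa\varepsilon}(1+\varepsilon-x)$ on $[\varepsilon,1]$. Define
\begin{align*}
f_1(A)&=\min\{1-\phi(x)e^{-\kappa y},\,1-\varepsilon\},\\
f_0(A)&=s-(1-\kappa)\min\{\min\{x,\varepsilon\}+y,\,C\},\\
h_R(A)&=s-(1-\beta)\Big(x-\frac y{D-1}-\varepsilon\Big)_+ .
\end{align*}
The objective is $f=\alpha f_1+(1-\alpha)f_0$, and the constraint is $h_R(A)\le\beta+\varepsilon$. The set $R$ is feasible, and $f(R)\ge1-\varepsilon$.

\emph{Parameters.} The marginals of $kh_R$ lie in $[\beta,1]$ on $R$ and in $[1,2-\beta]$ outside $R$. Since $\beta(2-\beta)\le1$, the extended curvature is at most $1-\beta$. This holds for every $D\ge2$.

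For $x\le x'$ we have $-\phi'(x)\ge\kappa(-\phi'(x'))$ wherever the derivatives exist, and $\phi$ is positive and decreasing. So $1-\phi(x)e^{-\kappa y}$ is monotone with DR ratio at least $\kappa$. Truncation preserves this property, because it replaces each marginal by its minimum with a nonnegative, nonincreasing set function. Thus $f_1$ has DR ratio at least $\kappa$.

The minimum in $f_0$ is $1/k$ times the rank function of a truncated partition matroid. Hence the marginals of $f_0$ are nondecreasing and lie in $\{\kappa/k,1/k\}$. It follows that $f$ has DR ratio at least $\kappa$.

If $v\in R\setminus A$ and $x\ge\varepsilon$, then $f_1(v\mid A)\le1/k=f_0(v\mid A)$. For every other $v\notin A$, we have $f_1(v\mid A)\le\kappa/k\le f_0(v\mid A)$. Therefore, for $A\subseteq B$ and $v\notin B$,
\[
f(v\mid B)\ge(1-\alpha)f_0(v\mid B)\ge(1-\alpha)f_0(v\mid A)\ge(1-\alpha)f(v\mid A).
\]
So $f$ has curvature at most $\alpha$.

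\emph{Baseline.} For fixed $A$, we have $x\le s/D+\varepsilon/2$ with probability at least $1-e^{-\varepsilon^2k/2}$. On this event
\[
x-\frac y{D-1}=\frac D{D-1}\Big(x-\frac sD\Big)\le\varepsilon,
\]
so $h_R(A)=s$. This step also holds for every $D\ge2$. On the same event, either $s\le C+1$ and $x\le\varepsilon$, or $y\ge C$. In both cases
\[
f_1(A)=\min\{1-e^{-\kappa s},1-\varepsilon\},\qquad f_0(A)=s-(1-\kappa)\min\{s,C\}.
\]
These expressions define the baseline. A baseline-feasible set has $s\le\beta+\varepsilon\le C$, so its value is at most $\rho_\alpha(\kappa\beta)+\varepsilon$. Taking $\varepsilon$ small proves part (a).\qed

\subsection{Proof of part (b)}
For an integer $m\ge2$ and $s\in[0,1]$, put
\[
Q_1(s)=\big(e^{-\beta}+(1-e^{-\beta})s\big)(1-\beta/m),\qquad Q_2(s)=(1-s)^m .
\]
At $s_0=1-e^{-\beta/m}$ we have $Q_2(s_0)=e^{-\beta}$ and
\[
Q_1(s_0)=e^{-\beta}+(1-2e^{-\beta})\beta/m+O(m^{-2}).
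\]
As $\beta>\ln2$, we can fix $m$ with $Q_1(s_0)>e^{-\beta}$. Since $Q_1'(s_0)>0>Q_2'(s_0)$, there is $\nu\in(0,1)$ for which the convex function $Q=(1-\nu)Q_1+\nu Q_2$ is stationary at $s_0$. Thus
\begin{equation}\label{gap}
\min_{s\in[0,1]}Q(s)=Q(s_0)>e^{-\beta}.
\end{equation}

For $z=(u,a,b)\in[0,1]^{3m}$, define
\[
F(z)=1-\frac{1-\nu}m\sum_{j=1}^m(1-u_j)(1-b_j)-\nu\prod_{j=1}^m(1-a_j).
\]
Let $\bar z$ be obtained by replacing the entries of each of $u,a,b$ by their mean. Call a smooth function \emph{regular} if its first partial derivatives are nonnegative and all its second partial derivatives are nonpositive. Both $F(z)$ and $F(\bar z)$ are regular. The next lemma is a version of \cite[Lemma~3.2]{von}, and we include a proof.

\begin{lem}
There are $r_0>0$ and a regular $\hat F$ with $\hat F(0)=0$ and $|\hat F-F|\le2\varepsilon$, such that $\hat F(z)=\hat F(\bar z)$ whenever $\|z-\bar z\|\le r_0$.
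\end{lem}
\begin{proof}
Let $r=\|z-\bar z\|$ and $W(z)=F(z)-F(\bar z)$. By symmetry in $j$, the polynomial $W$ and its gradient vanish where $r=0$. So $W=O(r^2)$ and $\nabla W=O(r)$.

Fix a smooth $\chi_0:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,-2]$ and $0$ on $[-1,\infty)$. For small $\gamma>0$, let $\chi=\chi_0(\gamma\ln r)$, with $\chi=1$ at $r=0$. Then $\nabla\chi=O(\gamma/r)$ and $\nabla^2\chi=O(\gamma/r^2)$. Each first or second derivative of $F-\chi W$ is therefore within $O(\gamma)$ of a convex combination of the same derivatives of $F(z)$ and $F(\bar z)$. Set
\[
\hat F=F-\chi W+\varepsilon\big(1-e^{-\sum_lz_l}\big).
\]
The derivatives of the last term have the required signs and magnitude at least $\varepsilon e^{-3m}$, so $\hat F$ is regular for small $\gamma$. Also $\chi W=O(e^{-2/\gamma})$, and we may take $r_0=e^{-2/\gamma}$.
\end{proof}

\emph{The instance.} Every budget is $\beta+\varepsilon$. There are $mk$ ordinary blocks. Block $i$ contains an independent copy of the ground set, the hidden set $R_i$, the cost and the function $f_1$ from part (a), with $\kappa=1$. It also contains one \emph{heavy} element of additive cost $\beta+\varepsilon$, on which $f_1$ does not depend. Split these blocks uniformly at random into $m$ groups of size $k$.

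One further block has $mk$ elements, split uniformly at random into sets $P_1,\dots,P_m$ of size $k$. Its cost is $h_{P_1}$ with $D=m$. All random choices are independent, and all costs have extended curvature at most $1-\beta$.

For a set $A$, let $u_j$ be the mean of $f_1$ over the blocks of group $j$. Let $a_j$ be the fraction of those blocks whose heavy element lies in $A$, and let $b_j=|A\cap P_j|/k$. Define $f(A)=\hat F(u,a,b)$. Each coordinate is a monotone submodular function of $A$. Enlarging $A$ thus raises the argument of $\hat F$ and shrinks the increment caused by a new element. By regularity, $f$ is monotone and submodular.

Choose $P_1$, the heavy elements of group $1$, and the sets $R_i$ in all other groups. This set is feasible, with $a_1=b_1=1$ and $u_j=1-\varepsilon$ for $j\ne1$. Hence $\OPT\ge1-3\varepsilon$.

\emph{Baseline.} Fix $A$. By part (a) and a union bound, all costs and all copies of $f_1$ take their baseline values with probability $1-e^{-\Omega(k)}$. Hoeffding's bound for the two random partitions also gives $\|z-\bar z\|\le r_0$ with probability $1-e^{-\Omega(k)}$. On these events $f(A)=\hat F(\bar z)$, and $\bar z$ is a deterministic function of $A$. This defines the baseline.

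Let $A$ be baseline-feasible, and let $s$ be the fraction of ordinary blocks in which it takes the heavy element. It takes nothing else in those blocks. Therefore
\[
\bar a=s,\qquad\bar u\le(1-s)(1-e^{-\beta-\varepsilon}),\qquad\bar b\le(\beta+\varepsilon)/m .
\]
Its baseline value is at most $1-Q(s)+O(\varepsilon)$. The gap in \eqref{gap} does not depend on $\varepsilon$, so taking $\varepsilon$ small proves part (b).\qed

\end{document}
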